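\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{Definition}{Definition}
\newtheorem{Assumption}[Definition]{Assumption}
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{Corollary}[Definition]{Corollary}
\newtheorem{Example}[Definition]{Example}

\newenvironment{Proof}{\noindent\emph{Proof:}}{\hfill$\square$\medskip}

\newcommand{\vomega}{\boldsymbol{\omega}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\defeq}{\triangleq}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Expec}{\operatorname{E}}
\newcommand{\wcol}{w_{\mathrm{col}}}
\newcommand{\wrow}{w_{\mathrm{row}}}

\begin{document}

\title{A Coin-Toss Proof of the Vontobel--Koetter Bound \\
       on the Threshold of Linear Programming Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
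  Vontobel and Koetter showed that the row weight of a regular low-density
  parity-check code limits the noise that linear programming decoding can
  tolerate on a binary-input memoryless channel. Their proof relies on the
  description of the fundamental cone by inequalities. We prove the same
  theorem directly from the definition of the decoder, by redrawing two
  randomly chosen bits of a parity check. The only result that the proof
  quotes is the weak law of large numbers.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Linear programming (LP) decoding~\cite{FWK} works well for codes with sparse
parity checks and badly for codes with only dense ones. Vontobel and
Koetter~\cite[Th.~6]{VK} quantified this for $(\wcol,\wrow)$-regular codes,
whose parity-check matrices have column weight $\wcol$ and row weight $\wrow$.
If the all-zeros codeword is to be recovered with probability tending to one,
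then the mean positive part of the log-likelihood ratio must be at least
$\wrow-1$ times its mean negative part. On the binary symmetric channel (BSC),
the threshold is therefore at most $1/\wrow$. The purpose of this paper is to
give a simpler proof of their theorem.

The proof in~\cite{VK} is short, but it builds on a polyhedral theorem. It
passes from the feasible polytope to its conic hull, quotes a system of
inequalities for that cone, and tests a vector against them. What it needs is
the harder direction of the quoted description: every solution of the
inequalities is, for each check, a nonnegative combination of words that
satisfy the check. This is the conic form of Jeroslow's description of the
parity polytope~\cite{Jeroslow,FWK}. A second proof, for the BSC and with the
minimum row weight in place of $\wrow$, appears in Bazzi and
Audah~\cite[Lemma~3.1]{BA}. It starts from the theorem, based on LP duality,
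that successful decoding always has a certificate called a hyperflow.

Our proof uses no cone, no inequality description, and no duality. It rests on
the following observation. Take any word and any check of weight $d \geq 2$,
choose two of the $d$ positions at random, and redraw these two bits subject
to the check. The check now holds, and each of its bits has changed with
probability exactly $\frac{2}{d}\cdot\frac{1}{2}=\frac{1}{d}$, whether or not
the check held before. This exhibits the required convex combination in one
step, with no cases to distinguish.

What we contribute is this proof of feasibility. The feasible point itself is
a multiple of the vector used in~\cite{VK}, and the plan of evaluating its
cost by the law of large numbers also comes from there. Ghazi and
Lee~\cite{GL} obtain feasible points of stronger relaxations from local
distributions that flip all bits with the same small probability; they
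construct separate distributions for odd and even parity, and their constants
are larger. That two undetermined bits suffice to satisfy a check is familiar
from stopping sets and their half-integral pseudo-codewords~\cite{FWK}.
Finally, the statement of our Lemma~\ref{lem:feasible} appears in syndrome
form, for the relaxation with all redundant checks,
in~\cite[Th.~83]{Soltanalian}; we know only the statement of that theorem and
make no comparison with its proof.

Sec.~\ref{sec:lp} recalls the LP decoder. Sec.~\ref{sec:bound} contains the
proof, followed by the BSC corollary and two examples.

We use the following notation. A binary code of length $n$ is given by a
parity-check matrix $\vect{H}$. For a row $j$, we write $\set{I}_j$ for its
support and $\set{C}_j \subseteq \{0,1\}^n$ for the set of words that satisfy
check $j$, i.e., that have an even number of ones in $\set{I}_j$. Words are
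regarded as points of $\mathbb{R}^n$, and $\conv$ denotes the convex hull. We
put $t^+ \defeq \max(t,0)$ and $t^- \defeq \max(-t,0)$, and logarithms are
natural. A family of codes is a sequence of codes, possibly random, with
$n \to \infty$.

\section{LP Decoding}
\label{sec:lp}

Consider a binary-input memoryless channel with transition probabilities (or
densities) $P(y|x)$. From the outputs $Y_1,\ldots,Y_n$, the receiver computes
the log-likelihood ratios
\begin{align*}
  \Gamma_i \defeq \log \frac{P(Y_i|0)}{P(Y_i|1)}.
\end{align*}
The LP decoder of Feldman, Wainwright, and Karger~\cite{FWK} minimizes the
cost $\sum_{i=1}^n \Gamma_i \omega_i$ over all points $\vomega$ of the
fundamental polytope
\begin{align*}
  \set{P} \defeq \bigcap_j \conv(\set{C}_j).
\end{align*}
As in~\cite{VK}, decoding of the all-zeros codeword \emph{succeeds} if
$\vect{0}$ is the unique minimizer. Since $\vect{0}$ has cost zero, decoding
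fails whenever some point of $\set{P}$ has negative cost.

\section{A Resampling-Based Proof of the Bound on the Threshold}
\label{sec:bound}

\begin{Assumption}
  \label{ass:zero}
  As in~\cite{VK}, the transmitted codeword is $\vect{0}$.\hfill$\square$
\end{Assumption}

The $\Gamma_i$ are then independent copies of one random variable $\Gamma$.
Its negative part has finite mean, because
\begin{align}
  \Expec[\Gamma^-]
    \leq \Expec[e^{-\Gamma}]
    = \sum_{y:\,P(y|0)>0} P(y|1)
    \leq 1
  \label{eq:finite}
\end{align}
(with an integral in the case of densities).

\begin{Lemma}
  \label{lem:feasible}
  Let $d \geq 2$ be an integer and let every row of $\vect{H}$ have weight at
  least $d$. For every $\vect{z} \in \{0,1\}^n$, the polytope $\set{P}$
  contains the point $\vomega$ given by
  \begin{align*}
    \omega_i \defeq
      \begin{cases}
        1/d     & \text{if $z_i = 0$,} \\
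        1 - 1/d & \text{if $z_i = 1$.}
      \end{cases}
  \end{align*}
\end{Lemma}

\begin{Proof}
  Fix a check $j$ and a set $\set{S} \subseteq \set{I}_j$ of $d$ positions.
  Modify $\vect{z}$ as follows, making all random choices independently.
  \begin{enumerate}
    \item Flip each bit outside $\set{S}$ with probability $1/d$.
    \item Choose a uniformly random pair $(a,b)$ of distinct positions in
      $\set{S}$, and overwrite bit $a$ with a fair coin toss.
    \item Set bit $b$ so that check $j$ holds.
  \end{enumerate}
  Given the pair, bit $b$ is the sum modulo $2$ of the coin toss and of bits
  independent of it, so it is fair as well. A position of $\set{S}$ thus
  belongs to the pair with probability $2/d$, and its bit then changes with
  probability $1/2$. Hence each of the $n$ bits changes with probability
  $1/d$, and the resulting random word has mean $\vomega$. This word always
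  lies in $\set{C}_j$, so $\vomega \in \conv(\set{C}_j)$. As $j$ was
  arbitrary, $\vomega \in \set{P}$.
\end{Proof}

\begin{Theorem}
  \label{th:main}
  Let $d \geq 2$ be an integer. Consider a family of codes whose parity-check
  matrices have all row weights at least $d$, used on a binary-input
  memoryless channel under Assumption~\ref{ass:zero}. If
  \begin{align}
    \Expec[\Gamma^+] < (d-1)\Expec[\Gamma^-],
    \label{eq:noisy}
  \end{align}
  then the probability that LP decoding succeeds tends to zero as
  $n \to \infty$.
\end{Theorem}

\begin{Proof}
  Apply Lemma~\ref{lem:feasible} with $z_i = 1$ exactly when $\Gamma_i < 0$.
  This gives a point of $\set{P}$ with cost
  \begin{align*}
    \sum_{i=1}^n \Gamma_i \omega_i
      = \frac{1}{d} \sum_{i=1}^n \bigl( \Gamma_i^+ - (d-1)\Gamma_i^- \bigr),
  \end{align*}
  whatever the matrix is. The summands are i.i.d., and by~\eqref{eq:finite}
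  and~\eqref{eq:noisy} they are integrable with negative mean. By the weak law
  of large numbers, the cost is negative with probability tending to one, and
  then decoding fails.
\end{Proof}

Taking $d = \wrow$ gives \cite[Th.~6]{VK} in full: a $(\wcol,\wrow)$-regular
family can be decoded with probability one in the limit only if
\begin{align*}
  -\frac{\Expec[\Gamma \,|\, \Gamma {\geq} 0] \, \Pr(\Gamma {\geq} 0)}
        {\Expec[\Gamma \,|\, \Gamma {<} 0] \, \Pr(\Gamma {<} 0)}
  = \frac{\Expec[\Gamma^+]}{\Expec[\Gamma^-]}
  \geq \wrow - 1.
\end{align*}
(The condition is empty if $\wrow = 1$, and also if $\Expec[\Gamma^-] = 0$,
in which case the quotient is read as $+\infty$.)

\begin{Corollary}[{cf.~\cite[Cor.~7]{VK}}]
  \label{cor:bsc}
  For a family as in Th.~\ref{th:main} and a BSC with cross-over probability
  $\varepsilon$, where $1/d < \varepsilon < 1/2$, the probability that LP
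  decoding succeeds tends to zero.
\end{Corollary}

\begin{Proof}
  With $G \defeq \log\frac{1-\varepsilon}{\varepsilon} > 0$ we have
  $\Expec[\Gamma^+] = (1-\varepsilon)G$ and
  $\Expec[\Gamma^-] = \varepsilon G$, so~\eqref{eq:noisy} says that
  $\varepsilon > 1/d$.
\end{Proof}

The two remaining examples illustrate the argument; the proofs above do not
depend on them.

\begin{Example}
  On a BSC with $0 < \varepsilon < 1/2$, the decoder looks for the point of
  $\set{P}$ that is closest to the received word in $\ell_1$-distance.
  Lemma~\ref{lem:feasible} supplies a point at distance exactly $n/d$, whereas
  the transmitted codeword is at distance about $\varepsilon n$. The column
  weight plays no role because each check is repaired in a separate random
  experiment, and the decoder only asks these experiments to have the same
  mean.\hfill$\square$
\end{Example}

\begin{Example}
  Since no inequalities for $\set{P}$ are needed, the same steps apply to
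  codes over $\mathbb{F}_q$ whose checks have at least $d \geq 2$ nonzero
  coefficients. In the LP decoder of~\cite{FSBG}, a feasible point is a list
  of distributions $\omega_1,\ldots,\omega_n$ on $\mathbb{F}_q$ that are, for
  every check, the marginals of some random word satisfying that check. On the
  $q$-ary symmetric channel with symbol error probability
  $0 < \varepsilon < 1-1/q$ and output $\vect{y}$, the decoder minimizes
  $\sum_i (1-\omega_i(y_i))$.

  Start from $\vect{y}$. In step 1, replace each symbol outside $\set{S}$ by a
  uniform symbol with probability $2/d$. In step 2, use a uniform symbol in
  place of the coin toss; the symbol set in step 3 is then uniform too. For
  every check, position $i$ keeps $y_i$ with probability $1-2/d$ and is
  uniform otherwise. These marginals therefore form a feasible point, of cost
  $\frac{2}{d}(1-\frac{1}{q})n$. The cost of the transmitted codeword is the
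  number of symbol errors, so decoding fails with probability tending to one
  if $\frac{2}{d}(1-\frac{1}{q}) < \varepsilon < 1-\frac{1}{q}$. For $q=2$
  this is Cor.~\ref{cor:bsc}.\hfill$\square$
\end{Example}

\begin{thebibliography}{7}

\bibitem{FWK}
J.~Feldman, M.~J.~Wainwright, and D.~R.~Karger, ``Using linear programming to
decode binary linear codes,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~51,
no.~3, pp.~954--972, 2005.

\bibitem{VK}
P.~O.~Vontobel and R.~Koetter, ``Bounds on the threshold of linear programming
decoding,'' arXiv:cs/0602087, 2006.

\bibitem{Jeroslow}
R.~G.~Jeroslow, ``On defining sets of vertices of the hypercube by linear
inequalities,'' \emph{Discrete Math.}, vol.~11, pp.~119--124, 1975.

\bibitem{BA}
L.~Bazzi and H.~Audah, ``Impact of redundant checks on the LP decoding
thresholds of LDPC codes,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~61,
no.~5, pp.~2240--2255, 2015; arXiv:1411.7554.

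\bibitem{GL}
B.~Ghazi and E.~Lee, ``LP/SDP hierarchy lower bounds for decoding random LDPC
codes,'' arXiv:1410.4241, 2014.

\bibitem{Soltanalian}
M.~Soltanalian, ``From NP-hardness to exact tractability through sample
abundance,'' arXiv:2611.34734, 2026.

\bibitem{FSBG}
M.~F.~Flanagan, V.~Skachek, E.~Byrne, and M.~Greferath, ``Linear-programming
decoding of nonbinary linear codes,'' arXiv:0804.4384, 2008.

\end{thebibliography}

\end{document}
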